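# Matching the Mixture Oracle in Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-source adaptation, a learner who knows the target mixture $\lambda$ can use it as the weight of the distribution-weighted combination. This oracle is usually treated as out of reach, and existing guarantees refer instead to the loss $\epsilon$ of the source predictors, which can be much larger. We show that a single distribution-weighted combination, chosen without knowledge of the target, is as accurate as the oracle on every mixture simultaneously, up to an arbitrarily small smoothing term. This holds for every convex loss. For differentiable losses the combination beats the oracle by a Bregman divergence. We then determine how many source labels replace the knowledge of $\lambda$. With $n$ labeled examples from each of $p\ge n^{1/3}$ sources, the minimax regret to the oracle is of order $\min\{1,\,n^{-2/3}+(\log p)/n\}$, for both the squared loss and the cross-entropy loss.

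## 1 Introduction

Hospitals, speaker groups or product categories often come with their own trained predictors, while the population served after deployment is an unknown mixture $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ of these sources. Mansour et al. (2008, 2009) proposed to combine the source predictors $h_k$ with weights proportional to $z_k\mathcal D_k(x)$. They proved two facts about the resulting predictor $h_z$, assuming that each $h_k$ has loss at most $\epsilon$ on its own domain. If $\lambda$ is known, then $h_\lambda$ has loss at most $\epsilon$ on $\mathcal D_\lambda$. If it is unknown, some fixed $z$ has loss essentially at most $\epsilon$ on all mixtures. Hoffman, Mohri and Zhang (2018) extended the theory to stochastic labels and the cross-entropy loss, and gave a difference-of-convex (DC) program for $z$.

These two facts give the same upper bound, but they do not compare the two predictors. The actual loss of the *oracle* $h_\lambda$ can be far below $\epsilon$, because errors cancel where sources overlap. Hoffman et al. (2018, Section 5.1) leave this oracle out of their experiments on the ground that it uses the unknown target. Zemer et al. (2026) take it as an empirical reference, and prove a bound of $\epsilon$ plus a non-negative residual for their own method. The robustness guarantees of Cortes et al. (2021, 2026) are also expressed through the source losses. We ask: *how much is lost, relative to the oracle, by not knowing $\lambda$?*

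The answer is that nothing need be lost. Our results are as follows.

- One weight $z$ matches the oracle on all mixtures at once (Theorem 1). Consequently, no coalition of sources gains by combining only its own predictors (Corollary 2).
- For differentiable losses, such weights are characterized by $p$ inequalities, and they beat the oracle by an explicit margin (Theorem 3). The global optimum of the DC program can instead have almost the largest possible regret (Proposition 4).
- When the weights use marginals and the conditionals differ, we find the exact worst-case price of not knowing $\lambda$ (Theorem 5).
- With $n$ labels per source, regret $O(n^{-2/3}+(\log p)/n)$ is attainable, and this is optimal for $p\ge n^{1/3}$ (Theorems 7 and 8).

Our starting point is a step in the DC decompositions of Hoffman et al. (2018, Appendix D). For their two losses, it shows in effect that the oracle's loss is a convex function of $\lambda$. They use that convexity for optimization. We use it to change the benchmark.

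The closest results outside adaptation concern online learning with specialists. Freund et al. (1997) compete with fixed mixtures of the specialists that are awake, and Gaillard et al. (2014) allow real-valued confidences. Such arguments give *averages* of combinations with regret $O(\sqrt{(\log p)/n})$. Theorem 6 is a version of this for our setting, and we do not claim its mechanism as new. Covering the simplex gives a rate of about $p/n$. To our knowledge, neither the domination by a single combination nor the exponent $2/3$ has appeared before. That exponent lies strictly between those of convex aggregation with a large dictionary and of model selection (Tsybakov, 2003).

## 2 Problem setup

The spaces $\mathcal X$ and $\mathcal Y$ are finite. There are $p\ge2$ source distributions $\mathcal D_k$ on $\mathcal X\times\mathcal Y$, with marginals $\mathcal D^1_k$ on $\mathcal X$, and $\Delta$ is the simplex of $\mathbb R^p$. We write $\mathcal L(\mathcal D,h)$ for the expected loss of $h$ under $\mathcal D$. We treat the two models of Hoffman et al. (2018) together, by letting a predictor be a function of a *site* $\omega$.

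- **Regression model (R).** The site is $\omega=x$, its weight is $\mu_k(\omega)=\mathcal D^1_k(x)$, and the loss is $L(h(x),y)$. Predictions may be vectors. The model thus includes the cross-entropy loss of normalized predictors, where $h(x)$ is a distribution over $\mathcal Y$. Except in Section 3.3, the sources share the conditional distribution of $y$ given $x$.
- **Probability model (P).** The site is $\omega=(x,y)$, its weight is $\mu_k(\omega)=\mathcal D_k(x,y)$, and the loss is $L(h(x,y))$. The conditionals are arbitrary.

The loss is non-negative and convex in the prediction. On the convex hull of the source predictions, it is continuous and bounded by $M$. In both models we can write
$$
\mathcal L(\mathcal D_k,h)=\sum_\omega\mu_k(\omega)\,\ell_\omega(h(\omega)), \tag{1}
$$
with convex functions $\ell_\omega$ that do not depend on $k$.

Let $\mathcal U$ be the uniform distribution over sites, $\mu_z=\sum_kz_k\mu_k$, and $\bar h=\frac1p\sum_kh_k$. For $z\in\Delta$ and $\eta\ge0$, the distribution-weighted combination is
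$$
h_z^\eta=\frac{\sum_kz_k\mu_kh_k+\eta\,\mathcal U\,\bar h}{\mu_z+\eta\,\mathcal U}. \tag{2}
$$
We write $h_z$ for $h_z^0$, which is defined on the support of $\mu_z$. The oracle's loss and the *regret* of a predictor $g$ are
$$
\Phi(\lambda)=\mathcal L(\mathcal D_\lambda,h_\lambda),\qquad
\mathrm{Reg}(g)=\sup_{\lambda\in\Delta}\big[\mathcal L(\mathcal D_\lambda,g)-\Phi(\lambda)\big].
$$
In this definition the oracle changes with the target, while $g$ stays fixed.

Let $\epsilon=\max_k\mathcal L(\mathcal D_k,h_k)$. Jensen's inequality gives $\Phi(\lambda)\le\epsilon$, and the gap can be large. For example, take the squared loss, identical sources, noiseless labels, and orthogonal errors of mean square $\epsilon$. Then $\Phi(\lambda)=\epsilon\|\lambda\|_2^2$, which equals $\epsilon/p$ at the uniform mixture.

## 3 Theoretical analysis

### 3.1 One combination for all mixtures

**Theorem 1.** *In both models, for every $\eta>0$ there exists $z\in\Delta$ such that*
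$$
\mathcal L(\mathcal D_\lambda,h_z^\eta)\le\mathcal L(\mathcal D_\lambda,h_\lambda)+\eta M\qquad\text{for all }\lambda\in\Delta .
$$
*If the $\mu_k$ have a common support, this also holds for $\eta=0$.*

The proof is in Appendix A. As in earlier work, $z$ depends on the source distributions, including their labels, and not on the target. Since $\Phi\le\epsilon$, the theorem contains the classical guarantee. It also has the following consequences.

**Corollary 2.** *Let $g=h_z^\eta$ be given by Theorem 1.*

1. *For every set $S$ of sources and every $\lambda$ with support $S$, some $k\in S$ satisfies $\mathcal L(\mathcal D_k,g)\le\mathcal L(\mathcal D_k,h_\lambda)+\eta M$. In particular, $\mathcal L(\mathcal D_k,g)\le\mathcal L(\mathcal D_k,h_k)+\eta M$ for every $k$.*
2. *For every target distribution $\mathcal D_T$ and every $\alpha>1$,*
$$
\mathcal L(\mathcal D_T,g)\le\inf_{\lambda\in\Delta}\Big[(\Phi(\lambda)+\eta M)\,\mathsf d_\alpha(\mathcal D_T\,\|\,\mathcal D_\lambda)\Big]^{\frac{\alpha-1}\alpha}M^{\frac1\alpha},
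$$
*where $\mathsf d_\alpha$ is the exponential of the Rényi divergence.*

The first statement places $g$, up to $\eta M$, in the core of the game in which each coalition may form its own distribution-weighted combination. Theorem 1 is the stronger property for weighted coalitions, in the spirit of Aubin (1981).

### 3.2 The margin over the oracle

Assume now that the loss is continuously differentiable. Define
$$
\xi_k(g)=\sum_\omega\mu_k(\omega)\,\big\langle\nabla\ell_\omega(g),\,g-h_k\big\rangle ,
$$
$$
B_\lambda(h,g)=\sum_\omega\mu_\lambda(\omega)\big[\ell_\omega(h)-\ell_\omega(g)-\langle\nabla\ell_\omega(g),h-g\rangle\big]\ \ge0,
$$
where all predictors are evaluated at $\omega$. The condition $\xi_k(g)\le0$ says that source $k$ cannot lower its own loss by moving $g$ toward $h_k$.

**Theorem 3.** *For every $g$ with values in the convex hull of the source predictions, and every $\lambda\in\Delta$,*
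$$
\mathcal L(\mathcal D_\lambda,g)=\mathcal L(\mathcal D_\lambda,h_\lambda)-B_\lambda(h_\lambda,g)+\sum_k\lambda_k\xi_k(g). \tag{3}
$$
*The weight $z$ of Theorem 1 can be chosen so that $\max_k\xi_k(h_z^\eta)\le\eta M$. If the $\mu_k$ have a common support, then $\mathrm{Reg}(h_z)\le0$ if and only if $\max_k\xi_k(h_z)\le0$.*

For the squared loss and a common support, we obtain
$$
\mathcal L(\mathcal D_\lambda,h_z)\le\mathcal L(\mathcal D_\lambda,h_\lambda)-\mathbb E_{\mathcal D_\lambda}\big[(h_\lambda-h_z)^2\big]\qquad\text{for all }\lambda .
$$
The oracle is therefore strictly worse whenever it makes different predictions. Hoffman et al. (2018) observed that their combination can outperform a source predictor on that predictor's own domain. Taking $\lambda$ to be a vertex shows that some $z$ always does so, for every source with $h_k\ne h_z$.

Their weight is selected by a different criterion, namely
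$$
\min_{z\in\Delta}\ \max_k\ \mathcal L(\mathcal D_k,h_z^\eta)-\mathcal L(\mathcal D_z,h_z^\eta). \tag{4}
$$
This criterion secures the bound $\epsilon$, but it does not control the regret. The next result shows this. It also shows that the oracle in Theorem 1 cannot be replaced by the best weight for each target.

**Proposition 4.** *Consider the squared loss with $p=2$ and $M=1$.*

1. *There is a problem in which, for every $\eta>0$, (4) has a unique solution $z$, and $\mathrm{Reg}(h_z^\eta)\ge1-\eta$.*
2. *For every $\gamma\in(0,\frac12]$, there is a problem in which $\min_{z'}\mathcal L(\mathcal D_k,h_{z'})\le\gamma$ for each $k$, while $\max_k\mathcal L(\mathcal D_k,h_z^\eta)\ge\frac18$ for all $z$ and $\eta$.*

### 3.3 Distinct conditionals in the regression model

When the conditionals differ, no single predictor is Bayes optimal for all mixtures. Let $\mathcal E(\mathcal D,f)=\mathcal L(\mathcal D,f)-\inf_{f'}\mathcal L(\mathcal D,f')$ be the excess loss, and put
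$$
\kappa=\min_f\max_{\lambda\in\Delta}\mathcal E(\mathcal D_\lambda,f).
$$
This is the excess loss that even a learner who knows all the source distributions must accept. It vanishes when the conditionals agree.

**Theorem 5.** *Consider model (R) with arbitrary conditionals and the squared or cross-entropy loss. For every $\eta>0$ there exists $z\in\Delta$ with $\mathrm{Reg}(h_z^\eta)\le\kappa+\eta M$. If each $h_k$ is the Bayes predictor of its source, then every predictor has regret at least $\kappa$.*

## 4 Algorithms

We now assume that the learner knows the $h_k$ and the weights $\mu_k$, and receives $n$ independent labeled examples from each source. No data from the target is available.

### 4.1 An efficient algorithm

Identity (3) reduces a continuum of comparisons to $p$ quantities, and each source can estimate its own. Start from the uniform weight $z_1$, and repeat the following for $t=1,\dots,n$.

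1. Set $g_t=h_{z_t}$.
2. Each source $k$ evaluates $\widehat\xi_{t,k}=\langle\nabla L(g_t),g_t-h_k\rangle$ on its $t$-th example.
3. Set $z_{t+1,k}\propto z_{t,k}\exp\big(\widehat\xi_{t,k}\sqrt{2(\log p)/n}\,/G\big)$.

The output is $\bar g=\frac1n\sum_tg_t$. Here $G$ is a bound on $|\widehat\xi_{t,k}|$. One can take $G=2$ for the squared loss on $[0,1]$, and $G=e^M$ for the cross-entropy loss.

**Theorem 6.** *With probability at least $1-\delta$, $\ \mathrm{Reg}(\bar g)\le5G\sqrt{\log(p/\delta)/n}$.*

The proof is in Appendix B. The algorithm uses $O(np^2)$ evaluations of source predictors and densities. No labeled example leaves its source.

### 4.2 The optimal rate

Theorem 6 discards the margin $B_\lambda$, and its rate can be improved. We consider model (R), with either the squared loss and labels and source predictions in $[0,1]$, or the cross-entropy loss.

**Theorem 7.** *For all $n$, $p$ and $\delta\in(0,1)$, there is a learner whose output $g$ satisfies, with probability at least $1-\delta$,*
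$$
\mathrm{Reg}(g)\le C\left(\min\Big\{n^{-2/3},\frac{p\log(1+n)}n\Big\}+\frac{\log(p/\delta)}n\right).
$$
*The constant $C$ is absolute for the squared loss, and depends only on $M$ for the cross-entropy loss.*

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Fix either loss, $p\ge3$, $n\ge1$, and any learner. There is a problem with binary labels and source predictions in $[\frac14,\frac34]$ on which, with probability at least $\frac19$,*
$$
\mathrm{Reg}(g)\ge c\,\min\left\{1,\ \min\Big\{n^{-2/3},\frac pn\Big\}+\frac{\log p}n\right\}.
$$

At confidence $\delta=\frac1{10}$, the two bounds agree up to constants when $p\ge n^{1/3}$, and up to a factor $\log(1+n)$ otherwise. The proofs are in Appendices C and D.

The exponent has the following explanation. Consider the inputs at which $\mathcal D^1_\lambda/\sum_k\mathcal D^1_k$ is about $s$. There the pooled sample is worth $n/s$ target examples. Changing every $\lambda_k$ by at most $rs$ moves $h_\lambda$ by only $O(r)$ on these inputs. At that resolution, at most $1/(rs)$ coordinates of $\lambda$ matter. The approximation error is thus $r^2$ and the estimation error is $1/(rn)$, whatever the value of $s$. They balance at $r=n^{-1/3}$.

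## 5 Conclusion

A fixed distribution-weighted combination can do as well on every mixture as the combination built from the true mixture weights. From source labels alone, the oracle can be approached at the optimal rate $n^{-2/3}+(\log p)/n$.

Our results are theoretical, and they assume that the weights $\mu_k$ are known. Theorem 1 is an existence statement, and our efficient algorithm returns an average of combinations. The learner of Theorem 7 pools the labeled data and leaves the distribution-weighted family. We do not know whether its rate is attainable in polynomial time.

## Appendix A: Comparison with the oracle

We use the following consequence of Brouwer's fixed-point theorem.

**Ky Fan's inequality** (Fan, 1972). *Let $\varphi\colon\Delta\times\Delta\to\mathbb R$ be continuous in its first argument and concave in its second. If $\varphi(z,z)\le b$ for all $z$, then some $z$ satisfies $\varphi(z,\lambda)\le b$ for all $\lambda$.*

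**Lemma 9.** *The function $\Phi$ is convex. Moreover, $\mathcal L(\mathcal D_z,h_z^\eta)\le\Phi(z)+\eta M$ for all $z\in\Delta$.*

*Proof.* Let $\lambda=t\lambda'+(1-t)\lambda''$ with $t\in[0,1]$. Terms of weight zero are omitted throughout. At each site,
$$
\mu_\lambda h_\lambda=t\mu_{\lambda'}h_{\lambda'}+(1-t)\mu_{\lambda''}h_{\lambda''},\qquad \mu_\lambda=t\mu_{\lambda'}+(1-t)\mu_{\lambda''}.
$$
Jensen's inequality then gives
$$
\mu_\lambda\,\ell_\omega(h_\lambda)\le t\mu_{\lambda'}\,\ell_\omega(h_{\lambda'})+(1-t)\mu_{\lambda''}\,\ell_\omega(h_{\lambda''}).
$$
Summing over sites proves convexity. Similarly, by (2) and $\ell_\omega\ge0$,
$$
\mu_z\,\ell_\omega(h_z^\eta)\le(\mu_z+\eta\,\mathcal U)\,\ell_\omega(h_z^\eta)\le\mu_z\,\ell_\omega(h_z)+\eta\,\mathcal UM .
$$
Summing over sites proves the second claim. ∎

**Proof of Theorem 1.** Let $\varphi(z,\lambda)=\mathcal L(\mathcal D_\lambda,h_z^\eta)-\Phi(\lambda)$. The denominator of (2) is positive at all sites that carry mass, either because $\eta>0$ or because the support is common. Hence $\varphi$ is continuous in $z$. By Lemma 9, it is concave in $\lambda$ and satisfies $\varphi(z,z)\le\eta M$. Ky Fan's inequality concludes the proof. ∎

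**Proof of Corollary 2.** Theorem 1 states that
$$
\sum_{k\in S}\lambda_k\big[\mathcal L(\mathcal D_k,g)-\mathcal L(\mathcal D_k,h_\lambda)\big]\le\eta M,
$$
so one of the brackets is at most $\eta M$. For the second statement, the loss of $g$ is at most $M$. Hölder's inequality therefore gives, as in Hoffman et al. (2018, Appendix B),
$$
\mathcal L(\mathcal D_T,g)\le\big[\mathsf d_\alpha(\mathcal D_T\|\mathcal D_\lambda)\,\mathcal L(\mathcal D_\lambda,g)\big]^{\frac{\alpha-1}\alpha}M^{\frac1\alpha}.
$$
It remains to apply Theorem 1. ∎

**Proof of Theorem 3.** At each site, $\sum_k\lambda_k\mu_k(g-h_k)=\mu_\lambda(g-h_\lambda)$. Hence
$$
\sum_k\lambda_k\xi_k(g)=\sum_\omega\mu_\lambda\,\langle\nabla\ell_\omega(g),g-h_\lambda\rangle, \tag{5}
$$
and (3) follows from the definition of $B_\lambda$.

For $g=h_z^\eta$, definition (2) gives $\sum_kz_k\mu_k(g-h_k)=\eta\,\mathcal U(\bar h-g)$. By convexity,
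$$
\sum_kz_k\xi_k(g)=\eta\sum_\omega\mathcal U\,\langle\nabla\ell_\omega(g),\bar h-g\rangle\le\eta\sum_\omega\mathcal U\,\big[\ell_\omega(\bar h)-\ell_\omega(g)\big]\le\eta M .
$$
Apply Ky Fan's inequality to $\varphi(z,\lambda)=\sum_k\lambda_k\xi_k(h_z^\eta)$. This yields $z$ with $\max_k\xi_k(h_z^\eta)\le\eta M$. By (3), that $z$ satisfies Theorem 1.

Now assume a common support. By (3), $\max_k\xi_k(h_z)\le0$ implies $\mathrm{Reg}(h_z)\le0$. Conversely, suppose that $\mathrm{Reg}(h_z)\le0$, and take $\lambda=(1-t)z+te_k$, where $e_k$ is the $k$-th vertex. By (5), $\sum_jz_j\xi_j(h_z)=0$, so (3) gives $t\,\xi_k(h_z)\le B_\lambda(h_\lambda,h_z)$. As $t\to0$ we have $h_\lambda-h_z=O(t)$, so the right-hand side is $o(t)$. Thus $\xi_k(h_z)\le0$. ∎

**Proof of Theorem 5.** Let $f_k$ be the Bayes predictor of source $k$, that is, its conditional mean or its conditional distribution. The Bayes predictor of $\mathcal D_\lambda$ is $f_\lambda=\sum_k\lambda_k\mu_kf_k/\mu_\lambda$. Therefore
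$$
\mathcal E(\mathcal D_\lambda,h_\lambda)=\sum_x\mu_\lambda(x)\,d\big(f_\lambda(x),h_\lambda(x)\big),
$$
where $d$ is the squared distance or the relative entropy. Both are jointly convex. The first argument of Lemma 9, applied to the pairs $(f_k,h_k)$, shows that $\mathcal E(\mathcal D_\lambda,h_\lambda)$ is convex in $\lambda$.

Let $f$ attain $\kappa$, and define
$$
\begin{aligned}
\varphi(z,\lambda)&=\mathcal L(\mathcal D_\lambda,h_z^\eta)-\mathcal L(\mathcal D_\lambda,f)-\mathcal E(\mathcal D_\lambda,h_\lambda)\\
&=\mathcal L(\mathcal D_\lambda,h_z^\eta)-\Phi(\lambda)-\mathcal E(\mathcal D_\lambda,f).
\end{aligned}
$$
The first expression is continuous in $z$ and concave in $\lambda$. The second claim of Lemma 9 still holds, with $\ell_x$ taken to be the conditional loss under $\mathcal D_z(\cdot|x)$. The second expression thus gives $\varphi(z,z)\le\eta M$. Ky Fan's inequality and $\mathcal E(\mathcal D_\lambda,f)\le\kappa$ prove the upper bound.

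If $h_k=f_k$ for all $k$, then $h_\lambda=f_\lambda$. In that case $\mathrm{Reg}(g)=\max_\lambda\mathcal E(\mathcal D_\lambda,g)\ge\kappa$ for every $g$. ∎

## Appendix B: Analysis of the efficient algorithm

**Proof of Theorem 6.** All coordinates of $z_t$ are positive, so $g_t$ is defined on the support of every source. Let
$$
X_{t,k}=\widehat\xi_{t,k}-\sum_jz_{t,j}\widehat\xi_{t,j}\in[-2G,2G].
$$
By (5), $\sum_jz_{t,j}\xi_j(g_t)=0$. The conditional mean of $X_{t,k}$ given the past is therefore $\xi_k(g_t)$.

Exponential weights with step $b$ and gains in $[-G,G]$ has regret at most $(\log p)/b+bnG^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With our step, this gives $\sum_tX_{t,k}\le G\sqrt{2n\log p}$. By the Hoeffding–Azuma inequality and a union bound, with probability at least $1-\delta$, every $k$ satisfies
$$
\sum_t\xi_k(g_t)\le G\sqrt{2n\log p}+G\sqrt{8n\log(p/\delta)}\le5G\sqrt{n\log(p/\delta)} .
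$$
Finally, convexity and (3) give $\mathcal L(\mathcal D_\lambda,\bar g)-\Phi(\lambda)\le\frac1n\sum_t\sum_k\lambda_k\xi_k(g_t)$ for every $\lambda$. ∎

## Appendix C: The upper bound on the minimax regret

Let $\nu=\sum_k\mathcal D_k$, a measure of total mass $p$, and discard the inputs of $\nu$-mass zero. Put $Q_k(x)=\mathcal D^1_k(x)/\sum_j\mathcal D^1_j(x)$, so that $Q(x)\in\Delta$. Since the conditionals agree,
$$
\mathcal D_\lambda(x,y)=\langle\lambda,Q(x)\rangle\,\nu(x,y). \tag{6}
$$

We use a slightly enlarged convex set $\mathcal P$ of predictions and a constant $\beta$.

- For the squared loss, $\mathcal P=[-1,2]$ and $\beta=1/32$.
- For the cross-entropy loss, $\mathcal P$ is the set of distributions on $\mathcal Y$ with all entries at least $e^{-M}/2$, and $\beta=e^{-M}/8$.

For $g,f\in\mathcal P$ and $y\in\mathcal Y$, the number $b=\langle\nabla L(g,y),g-f\rangle$ satisfies
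$$
|\beta b|\le\tfrac12,\qquad L(g,y)-L(f,y)\le b-2\beta b^2. \tag{7}
$$
Indeed, for the squared loss, $|b|\le12$, $b^2\le16(g-f)^2$, and the loss difference equals $b-(g-f)^2$. For the cross-entropy loss, $1+b=f(y)/g(y)\in(0,2e^M]$. The loss difference is $\log(1+b)$, and $b-\log(1+b)=\int_0^b\frac{t}{1+t}\,dt\ge b^2/(4e^M)$.

### C.1 Aggregating specialists

A *specialist* is a pair of functions $a\colon\mathcal X\to[0,1]$ and $f\colon\mathcal X\to\mathcal P$. Given a measurable family $(a_i,f_i)$ with a prior $\pi$ on the index $i$, define
$$
\mathcal R_i(g)=\sum_{x,y}\nu(x,y)\,a_i(x)\big[L(g(x),y)-L(f_i(x),y)\big].
$$
The next lemma combines known ideas: specialists, the product update of Cesa-Bianchi et al. (2007), and the use of a second-order term to obtain high-probability bounds (Wintenberger, 2017).

**Lemma 10.** *From $T$ independent draws from $\nu/p$, one can construct $g\colon\mathcal X\to\mathcal P$ such that, with probability at least $1-\delta$, all probability measures $\rho$ on the indices satisfy*
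$$
\mathbb E_{i\sim\rho}\,\mathcal R_i(g)\le\frac p{\beta T}\Big(2\,\mathrm{KL}(\rho\|\pi)+\log\frac1\delta\Big).
$$

*Proof.* Let $W_0(i)=1$. For $t=1,\dots,T$, set
$$
g_t(x)=\frac{\int W_{t-1}(i)\,a_i(x)f_i(x)\,d\pi(i)}{\int W_{t-1}(i)\,a_i(x)\,d\pi(i)},
$$
with $g_t(x)=\bar h(x)$ if the denominator vanishes. After drawing $(x_t,y_t)$, let
$$
b_t(i)=\big\langle\nabla L(g_t(x_t),y_t),\,g_t(x_t)-f_i(x_t)\big\rangle,\qquad W_t(i)=W_{t-1}(i)\big(1+\beta a_i(x_t)b_t(i)\big).
$$
The weights stay positive by (7). The definition of $g_t$ gives $\int W_{t-1}(i)\,a_i(x_t)b_t(i)\,d\pi(i)=0$, so $\int W_T\,d\pi=1$.

For $u\ge-\frac12$ we have $1/(1+u)\le1-u+2u^2$. Together with $a_i^2\le a_i$ and (7), this gives
$$
\frac{W_{t-1}(i)}{W_t(i)}\le1-\beta a_i(x_t)\big[L(g_t(x_t),y_t)-L(f_i(x_t),y_t)\big].
$$
The conditional mean of the right-hand side is $1-\beta\mathcal R_i(g_t)/p\le e^{-\beta\mathcal R_i(g_t)/p}$. Hence $S(i)=\frac\beta p\sum_t\mathcal R_i(g_t)$ satisfies $\mathbb E[e^{S(i)}/W_T(i)]\le1$ for each $i$.

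By Markov's inequality, $\int e^S/W_T\,d\pi\le1/\delta$ with probability at least $1-\delta$. On that event, the Cauchy–Schwarz inequality gives $\int e^{S/2}d\pi\le\delta^{-1/2}$. The Donsker–Varadhan inequality then yields, for all $\rho$,
$$
\tfrac12\,\mathbb E_\rho S\le\mathrm{KL}(\rho\|\pi)+\log\int e^{S/2}d\pi\le\mathrm{KL}(\rho\|\pi)+\tfrac12\log\tfrac1\delta .
$$
Take $g=\frac1T\sum_tg_t$ and use the convexity of $\mathcal R_i$. ∎

### C.2 Representing the oracle by specialists

Our specialists are indexed by $i=(m,\theta)\in\{0,1,2,\dots\}^p\times\mathbb R^p$. The integer vector $m$ selects a region, and $\theta$ refines the prediction inside it. With floors taken coordinatewise, let
$$
A(m)=\big\{x:\ \langle m,Q(x)\rangle\ge1>\langle\lfloor m/2\rfloor,Q(x)\rangle\big\},
$$
$$
K_i(x)=\sum_k(m_k+\theta_k)Q_k(x),\qquad J_i(x)=\sum_k(m_k+\theta_k)Q_k(x)h_k(x).
$$
If $x\in A(m)$, $K_i(x)\in[\frac12,5]$ and $J_i(x)/K_i(x)\in\mathcal P$, set $a_i(x)=K_i(x)/5$ and $f_i(x)=J_i(x)/K_i(x)$. Otherwise set $a_i(x)=0$ and $f_i(x)=\bar h(x)$.

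Fix $r\in(0,1]$. Under the prior $\pi$, all $2p$ coordinates are independent, with
$$
\Pr[m_k=0]=1-\frac1p,\qquad\Pr[m_k=l]=\frac1{p\,l(l+1)}\quad(l\ge1),\qquad\theta_k=r\zeta_k .
$$
Here $\zeta_k$ has density $\frac2\pi(1+t^2)^{-2}$, which has mean $0$ and variance $1$. Comparing such a heavy-tailed prior with its translates is an idea of Dalalyan and Tsybakov (2008). Neither the family nor the prior depends on $\lambda$.

Now fix $\lambda\in\Delta$. For $j\ge0$, let
$$
m^j=\lfloor2^j\lambda\rfloor,\qquad\theta^j=2^j\lambda-m^j,
$$
and let $\rho_j$ be the law of $(m^j,\theta^j+r\zeta)$.

**Lemma 11.** *There is a constant $C_0$, depending only on the loss and on $M$, such that for all $\lambda\in\Delta$ and all $g\colon\mathcal X\to\mathcal P$,*
$$
\mathcal L(\mathcal D_\lambda,g)-\Phi(\lambda)\le5\sum_{j\ge0}2^{-j}\,\mathbb E_{i\sim\rho_j}\mathcal R_i(g)+2C_0r^2 .
$$

*Proof.* Put $m^{-1}=0$, so that $\lfloor m^j/2\rfloor=m^{j-1}$ for all $j\ge0$. The sequence $\langle m^j,Q(x)\rangle$ is non-decreasing. It tends to infinity if $\langle\lambda,Q(x)\rangle>0$, and vanishes otherwise. The sets $A_j=A(m^j)$ therefore partition the support of $\mathcal D^1_\lambda$. Since $m^j\le2^j\lambda\le2m^{j-1}+2$ coordinatewise and $Q(x)\in\Delta$,
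$$
1\le2^j\langle\lambda,Q(x)\rangle<4\qquad\text{for }x\in A_j . \tag{8}
$$
Write $\nu(A_j)$ for the mass of $A_j\times\mathcal Y$. By (6) and (8), $\sum_j2^{-j}\nu(A_j)\le1$.

Fix $x\in A_j$ and $y\in\mathcal Y$. The pairs $(K_i(x),J_i(x))$ lie in a linear space $V$. It is $\mathbb R^2$ for the squared loss, and $\{(K,J):\sum_{y'}J(y')=K\}$ for the cross-entropy loss. On $V$, define
$$
F(K,J)=K\big[L(g(x),y)-L(J/K,y)\big]\quad\text{if }K\in[\tfrac12,5]\text{ and }J/K\in\mathcal P,
$$
and $F=0$ otherwise. Let $K_0=2^j\langle\lambda,Q(x)\rangle$ and $v_0=(K_0,K_0h_\lambda(x))$.

If $(K,J)=v_0+v$ with $\|v\|_2\le\frac14$, then (8) gives $K\in[\frac12,5]$ and $\|J/K-h_\lambda(x)\|_\infty\le4\|v\|_2$. So the displayed formula for $F$ applies on a ball of $V$ around $v_0$. Its radius is $\frac14$ for the squared loss and $e^{-M}/8$ for the cross-entropy loss. On this ball the first and second derivatives of $F$ are bounded, and $F$ itself is bounded on all of $V$. These bounds depend only on the loss and on $M$. Taylor's formula inside the ball, and boundedness outside it, give
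$$
\big|F(v_0+v)-F(v_0)-\langle\nabla F(v_0),v\rangle\big|\le C_0\|v\|_2^2\qquad\text{for all }v\in V .
$$

Under $\rho_j$ we have $(K_i(x),J_i(x))=v_0+v$, with $v=r\sum_k\zeta_kQ_k(x)\,(1,h_k(x))$. This vector has mean zero, and
$$
\mathbb E\|v\|_2^2\le2r^2\sum_kQ_k(x)^2\le2r^2 .
$$
It follows that $F(v_0)\le\mathbb E\,F(v_0+v)+2C_0r^2$, that is,
$$
2^j\langle\lambda,Q(x)\rangle\big[L(g(x),y)-L(h_\lambda(x),y)\big]\le5\,\mathbb E_{\rho_j}\Big[a_i(x)\big(L(g(x),y)-L(f_i(x),y)\big)\Big]+2C_0r^2 .
$$
Multiply by $2^{-j}\nu(x,y)$ and sum over $y$, $x\in A_j$ and $j$. Under $\rho_j$, the function $a_i$ vanishes outside $A_j$. The claim follows from (6) and $\sum_j2^{-j}\nu(A_j)\le1$. ∎

**Lemma 12.** *For every $\lambda\in\Delta$,*
$$
\sum_{j\ge0}2^{-j}\,\mathrm{KL}(\rho_j\|\pi)\le15+2\log(2p)+\min\Big\{\frac{22}r,\ 4p\log(1+r^{-2})\Big\}.
$$

*Proof.* For $t>0$ we have $\log(1+t^2)/t\le2\min\{t,t^{-1/2}\}$. Taking $t=2^js$ and summing two geometric series gives
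$$
\sum_{j\ge0}2^{-j}\log(1+4^js^2)\le11s\qquad\text{for all }s\ge0 . \tag{9}
$$
By Jensen's inequality and the symmetry of $\zeta_k$, the relative entropy of $\zeta_k+s$ with respect to $\zeta_k$ is
$$
2\,\mathbb E\log\frac{1+(\zeta_k+s)^2}{1+\zeta_k^2}\le2\log\Big(1+\mathbb E\frac{2s\zeta_k+s^2}{1+\zeta_k^2}\Big)\le2\log(1+s^2).
$$
Since $p\log\frac p{p-1}\le2$ and $l(l+1)\le2l^2$, we obtain
$$
\mathrm{KL}(\rho_j\|\pi)\le2+\sum_{k:\,2^j\lambda_k\ge1}\Big[\log(2p)+\log(1+4^j\lambda_k^2)\Big]+2\sum_k\log\Big(1+\frac{(\theta_k^j)^2}{r^2}\Big).
$$
Multiply by $2^{-j}$ and sum over $j$. The constant contributes $4$. We have $\sum_{j:\,2^j\lambda_k\ge1}2^{-j}\le2\lambda_k$, so by (9) the first sum contributes at most $2\log(2p)+11$. The last sum contributes at most $22/r$, by $\theta_k^j\le2^j\lambda_k$ and (9). It also contributes at most $4p\log(1+r^{-2})$, because $\theta_k^j<1$. ∎

### C.3 Proof of Theorem 7

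If $n<6\log(2p/\delta)$, return $\bar h$. Its regret is at most $M$, where $M=1$ for the squared loss, and the bound holds for a suitable $C$.

Otherwise let $T=\lfloor pn/2\rfloor\ge pn/3$. Generate $T$ independent draws from $\nu/p$ by choosing a source uniformly at random each time and reading its next example. By the Chernoff bound, some source is chosen more than $n$ times with probability at most $pe^{-n/6}\le\delta/2$. In that case return $\bar h$. Outside that event, the procedure coincides with one that has unlimited examples from each source.

Apply Lemma 10 with confidence parameter $\delta/2$ to the specialists of Section C.2. With probability at least $1-\delta$, its conclusion holds for all $\rho$, and hence for every $\rho_j$ of every $\lambda$. Lemmas 11 and 12 then give
$$
\mathrm{Reg}(g)\le2C_0r^2+\frac{30}{\beta n}\Big(15+2\log(2p)+\log\frac2\delta+\min\Big\{\frac{22}r,\,4p\log(1+r^{-2})\Big\}\Big).
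$$
Choose $r=n^{-1/3}$ or $r=n^{-1/2}$, whichever gives the smaller bound. ∎

## Appendix D: Lower bounds

**Proof of Proposition 4.** In both problems $\mathcal X=\{a,b\}$ and all labels are $0$. Marginals and predictors are listed by their values at $(a,b)$.

1. Let $\mathcal D^1_1=(1,0)$, $\mathcal D^1_2=(\frac12,\frac12)$, $h_1=(0,1)$ and $h_2=(1,1)$. Then $h_z^\eta=(t,1)$ for some $t\in(0,1)$. Its two source losses are $t^2$ and $(1+t^2)/2$, so the objective of (4) equals $z_1(1-t^2)/2$. The unique minimizer is $z=(0,1)$, where $t=\frac{2+\eta}{2+2\eta}$. The loss on $\mathcal D_1$ is then $t^2\ge2t-1\ge1-\eta$, while the oracle's loss on $\mathcal D_1$ is $0$.

2. Let $\mathcal D^1_1=(1-\gamma,\gamma)$, $\mathcal D^1_2=(\gamma,1-\gamma)$, $h_1=(1,0)$ and $h_2=(0,1)$. Each source has loss $\gamma$ under the other source's predictor, which equals $h_{z'}$ for a vertex $z'$. If $z_1\ge z_2$, then $h_z^\eta(a)\ge\frac12$, so the loss on $\mathcal D_1$ is at least $(1-\gamma)/4\ge\frac18$. The other case is symmetric. ∎

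**Proof of Theorem 8.** The labels are $0$ and $1$. For the cross-entropy loss, we identify a prediction with the probability it gives to label $1$. If $h_\lambda$ is the Bayes predictor on the support of $\mathcal D^1_\lambda$, then for both losses
$$
\mathrm{Reg}(g)\ge\sum_x\mathcal D^1_\lambda(x)\big(g(x)-h_\lambda(x)\big)^2, \tag{10}
$$
using Pinsker's inequality for the cross-entropy loss.

We give two constructions, each with $\mathcal X=\{0,1,\dots,d\}$. At the input $0$ the label is a fair coin, and unused sources put all their mass there. Predictions that are not specified equal $\frac12$. At $x\ge1$, the label has mean $\frac12+\sigma_x\gamma$, where $\gamma\le\frac14$ and $\sigma$ is uniform on $\{-1,1\}^d$. The marginals and the source predictors do not depend on $\sigma$.

The relative entropy between the two possible label distributions at $x$ is $2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$. Estimate $\sigma_x$ by the sign of $g(x)-\frac12$. If this estimate is wrong, then $|g(x)-\frac12-\sigma_x\gamma|\ge\gamma$.

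We use two standard facts (Tsybakov, 2009, Theorem 2.2). A test between two equally likely distributions at relative entropy $D$ errs with probability at least $\frac12(1-\sqrt{D/2})$, and also with probability at least $\frac14e^{-D}$.

*The term $\min\{n^{-2/3},p/n\}$.* Let
$$
d=\min\Big\{\Big\lfloor\frac{p-1}2\Big\rfloor,\lfloor n^{1/3}\rfloor\Big\},\qquad w=\frac13\sqrt{\frac dn}\le\frac1d,\qquad\gamma=\frac w{4(1+w)}\in\Big[\frac w8,\frac w4\Big].
$$
One central source is uniform on $\{1,\dots,d\}$ and predicts $\frac12$. For each $x\ge1$ and each sign $s$, a source $(x,s)$ puts mass $w$ on $x$ and the rest on $0$. It predicts $\frac12+\frac s4$ at $x$.

Let $\lambda$ give weight $\frac12$ to the central source and weight $\frac1{2d}$ to each source $(x,\sigma_x)$. For $x\ge1$ we then have $\mathcal D^1_\lambda(x)=\frac{1+w}{2d}$ and $h_\lambda(x)=\frac12+\sigma_x\gamma$. So the oracle is the Bayes predictor, and (10) applies.

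Flipping one sign changes the law of the whole sample by a relative entropy of at most
$$
n\Big(\frac1d+2w\Big)16\gamma^2\le\frac{3nw^2}d=\frac13 .
$$
Each sign is thus estimated wrongly with probability at least $\frac14$. The fraction of wrong signs lies in $[0,1]$ and has mean at least $\frac14$, so it is at least $\frac18$ with probability at least $\frac17$. On that event, (10) gives
$$
\mathrm{Reg}(g)\ge\frac{\gamma^2}{16}\ge\frac d{9216\,n},\qquad\text{where } d\ge\min\Big\{\frac p4,\frac{n^{1/3}}2\Big\}.
$$

*The term $(\log p)/n$.* Let $d=\lfloor p/2\rfloor$ and $\gamma^2=\min\{\frac1{16},\frac{\log(2d)}{32n}\}$. Each $x\ge1$ carries two sources concentrated at $x$, which predict $\frac14$ and $\frac34$. A mixture of these two makes the oracle Bayes optimal at $x$. By (10), a single wrong sign therefore forces $\mathrm{Reg}(g)\ge\gamma^2$.

There are $2n$ examples at $x$, so the best test of $\sigma_x$ errs with probability at least $\frac14e^{-32n\gamma^2}\ge\frac1{8d}$. The pairs formed by $\sigma_x$ and the labels observed at $x$ are independent across $x$, so the posterior factorizes. Any learner thus gets all signs right with probability at most $(1-\frac1{8d})^d\le e^{-1/8}<\frac89$. Note also that $\log(2d)\ge\frac12\log p$.

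In each construction the probability bound holds on average over $\sigma$, and hence for some fixed $\sigma$. Choosing the construction with the larger regret completes the proof. ∎
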